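# A Short Proof of Exact Subspace Clustering in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tu, Xu, and Zhang (2014) showed that robust principal component analysis (RPCA), followed by data selection, clusters points from independent subspaces exactly, even when a constant fraction of the entries is corrupted. Their proof imports the RPCA theorem of Candès, Li, Ma, and Wright, which rests on a long construction of a dual certificate. We give a short proof of the whole result, the RPCA step included. It builds no certificate and uses only scalar tail bounds. The key step is to remove absolute values from a random sum, one term at a time. The proof also saves a logarithmic factor in the rank condition and lets the corrupted values depend arbitrarily on their locations.

## Introduction

In subspace clustering, $n$ points of $\mathbb R^d$ lie on $k$ unknown subspaces and must be grouped accordingly. Sparse subspace clustering (Elhamifar and Vidal 2009) and low-rank representation (Liu, Lin, and Yu 2010) do this through an $n\times n$ coefficient matrix. Wang et al. (2014) avoid that matrix: they denoise by RPCA, cluster a small selected subset, and classify the remaining points by regression.

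Their analysis has three theorems. The first concerns selection, the second gives exactness on clean data, and the third gives exactness on grossly corrupted data. Nearly all the difficulty is in the third, which they obtain by citing Candès et al. (2011).

We prove all three without that citation. Our contributions are as follows.

- We derive exact recovery by RPCA from one inequality: a random set of entries carries at most a third of a suitable norm of every matrix.
- We prove this inequality from a counting argument and a scalar Chernoff bound. The resulting rank condition has $\log n$ in place of $\log^2 n$, and recovery holds for all noise values simultaneously.
- We reduce the analysis of data selection to two uses of one classical fact about bases, whose proof takes a few lines.

We first fix notation and review earlier work. We then recall the algorithm and state the theorems. Complete proofs follow the references.

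## Notation and Assumptions

Write $[n]=\{1,\dots,n\}$. For a matrix $\mathbf A$, let $\mathbf A_{\mathcal I}$ consist of the columns indexed by $\mathcal I$. For a set $\Omega$ of entries, let $\mathbf A_\Omega$ agree with $\mathbf A$ on $\Omega$ and vanish elsewhere. The entrywise absolute value is $|\mathbf A|$, the pseudoinverse is $\mathbf A^\dagger$, and $\langle\mathbf A,\mathbf B\rangle=\sum_{i,j}a_{ij}b_{ij}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

Clean data $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ have nonzero columns drawn from subspaces $\mathcal S_1,\dots,\mathcal S_k$ of positive dimensions $r_1,\dots,r_k$. Put $r=\sum_p r_p$ and $\mathcal L_p=\{l:\mathbf x_l\in\mathcal S_p\}$. An index set *splits* if it has a partition into nonempty parts $\mathcal L',\mathcal L''$ with
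$$\mathrm{Range}(\mathbf X_{\mathcal L'})\cap\mathrm{Range}(\mathbf X_{\mathcal L''})=\{\mathbf 0\}.$$

**Assumption 1 (Independence).** $\mathrm{rank}(\mathbf X)=r$. Equivalently, $\mathrm{Range}(\mathbf X)=\mathcal S_1\oplus\dots\oplus\mathcal S_k$.

**Assumption 2 (No Splitting).** None of $\mathcal L_1,\dots,\mathcal L_k$ splits.

These are the assumptions of Wang et al. (2014). Their first assumption mentions both pairwise trivial intersections and the rank identity. Pairwise trivial intersections alone are weaker, as three lines in a plane show, and their algorithm and proofs use the rank identity.

For noisy data we call the clean matrix $\mathbf X_0$ and write $\mathbf U\boldsymbol\Sigma\mathbf V^T$ for its compact SVD. As in Candès et al. (2011), its incoherence $\mu$ satisfies
$$\max_i\|\mathbf U^T\mathbf e_i\|^2\le\frac{\mu r}{d},\qquad \max_j\|\mathbf V^T\mathbf e_j\|^2\le\frac{\mu r}{n},\qquad \|\mathbf U\mathbf V^T\|_\infty^2\le\frac{\mu r}{nd}.\tag{1}$$

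## Related Work

### Clustering Independent Subspaces

Assumption 2 says that each class is a connected matroid. It is classical that connectivity can be read from the coordinates in any one basis (Cunningham 1973; Krogdahl 1977), and Lemma 4 is this fact for vectors. Gear (1998) groups points by a similar use of echelon forms, and Aldroubi et al. (2017) analyze related graphs for generic data. Lu et al. (2012) show that minimum-norm representations respect independent subspaces, and we use their argument for classification. Our treatment of clean data is thus a short arrangement of known ideas.

### Robust Principal Component Analysis (RPCA)

Given $\mathbf X\in\mathbb R^{d\times n}$ with $n\ge d$, RPCA with the standard weight solves
$$\min_{\mathbf L}\ F(\mathbf L)=\|\mathbf X-\mathbf L\|_1+\sqrt n\,\|\mathbf L\|_*.\tag{2}$$

Candès et al. (2011) first reduce to noise with random signs. They then construct a dual certificate in two parts, one by the golfing scheme of Gross (2011) and one by least squares and a Neumann series. Both parts need concentration of a random operator on the tangent space at $\mathbf X_0$. The later analyses of Li (2013) and Chen et al. (2013), which also allow missing entries, use golfing too. Our proof needs none of these steps. From this literature we keep the nuclear-norm subgradient inequality, the bound on projected matrix units, and the passage from independent to fixed-size sampling.

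Our strategy comes from $\ell_1$ subspace embeddings (Talagrand 1990; Cohen and Peng 2015): symmetrize, remove absolute values, and bound a projected sign vector entrywise. Lemma 5 is a tail version, for the absolute value, of the contraction principle (Ledoux and Talagrand 1991), and its proof likewise proceeds one coordinate at a time. The second sample in Lemma 7 is the device of Vapnik and Chervonenkis (1971).

The closest RPCA result we know is due to Gong, Lai, and Ma (2026), who study a nonconvex formulation. They bound $\|\mathbf H_\Omega\|_1/\|\mathbf H\|_1$ on the tangent space by generic chaining, for corruption rate $\mathcal O(1/\log n)$ and rank $\mathcal O(\sqrt{d/\mu}/\log n)$. Lemma 7 is an inequality of this kind for all matrices $\mathbf H$, with a constant corruption rate and nearly linear rank.

## Methodology

The method is that of Wang et al. (2014), restated here for reference.

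> **Algorithm 1: Subspace Clustering**
> 1. If the data are noisy, replace $\mathbf X$ by the minimizer of (2).
> 2. Scale every column to unit length.
> 3. Choose $\mathcal I$ by Algorithm 2.
> 4. Partition $\mathcal I$ into $\mathcal I_1,\dots,\mathcal I_k$ by running a base method on $\mathbf X_{\mathcal I}$.
> 5. Classify the other columns by regression on $\mathbf X_{\mathcal I}$.

### Denoising

We keep the original cost model, in which Step 1 returns the exact minimizer and is charged $\mathcal O(nd^2)$ operations. That figure is the cost of one iteration of the usual SVD-based solver, so the model treats the number of iterations as a constant. Neither the original paper nor this one bounds that number. All other costs below are counts of exact arithmetic operations.

### Data Selection

> **Algorithm 2: Data Selection**
> 1. Start $\mathcal I_0$ with any index. Then, $r-1$ times, add the index of a nonzero column of $\mathbf X-\mathbf X_{\mathcal I_0}\mathbf X_{\mathcal I_0}^\dagger\mathbf X$.
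> 2. Set $\mathcal I=\mathcal I_0$, and partition $\mathcal I_0$ into singletons.
> 3. Examine the other indices $l$ in any order, stopping once at most $k$ parts remain. Let $\mathcal J_l\subset\mathcal I_0$ be the support of the solution of $\mathbf X_{\mathcal I_0}\boldsymbol\beta=\mathbf x_l$. If $\mathcal J_l$ meets several parts, merge them and add $l$ to $\mathcal I$.
> 4. Optionally add $\mathcal O(r)$ further indices to $\mathcal I$.

**Theorem 1.** *Given $r=\mathrm{rank}(\mathbf X)$, Algorithm 2 selects $\mathcal O(r)$ columns in $\mathcal O(nr^2d)$ time, and $\mathrm{Range}(\mathbf X_{\mathcal I})=\mathrm{Range}(\mathbf X)$. If $\mathbf X$ satisfies Assumptions 1 and 2, so does $\mathbf X_{\mathcal I}$.*

### Base Method

A base method is *exact* if it returns the true classes on inputs satisfying Assumptions 1 and 2. Its input here has size $d\times\mathcal O(r)$, so its cost does not depend on $n$.

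### Classifying the Unselected Data

For $l\notin\mathcal I$, compute the minimum-norm least-squares solution $\mathbf b=\mathbf X_{\mathcal I}^\dagger\mathbf x_l$. Divide it into blocks $\mathbf b_{(1)},\dots,\mathbf b_{(k)}$ according to $\mathcal I_1,\dots,\mathcal I_k$, and assign $\mathbf x_l$ to the block of largest norm.

Wang et al. also allow a small ridge penalty, which gives
$$\mathbf b^\epsilon=(\mathbf X_{\mathcal I}^T\mathbf X_{\mathcal I}+\epsilon\mathbf I)^{-1}\mathbf X_{\mathcal I}^T\mathbf x_l.$$
We show that any $0<\epsilon<\sigma^2$ is small enough, where $\sigma$ is the least nonzero singular value of $\mathbf X_{\mathcal I}$.

## Theoretical Analysis

### Noise-free Data

**Theorem 2.** *Suppose that $\mathbf X$ satisfies Assumptions 1 and 2 and that the base method is exact. Then Steps 2–5 of Algorithm 1 return the true classes. They use $\mathcal O(nr^2d)$ operations and one call to the base method on $\mathcal O(r)$ columns, so their cost is linear in $n$.*

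### Noisy Data

**Theorem 3.** *There are absolute constants $c,\rho_r,\rho_s>0$ with the following property. Let $\mathbf X_0\in\mathbb R^{d\times n}$, $n\ge d$, satisfy Assumptions 1 and 2 and (1), and let the base method be exact. Let $\Omega$ be a uniformly random set of $m$ entries, where*
$$r\le\frac{\rho_r\,d}{\mu\log n}\qquad\text{and}\qquad m\le\rho_s nd.$$
*With probability at least $1-cn^{-10}$, the following holds for every $\mathbf S$ supported in $\Omega$: on input $\mathbf X=\mathbf X_0+\mathbf S$, the unique minimizer of (2) is $\mathbf X_0$, and Algorithm 1 returns the true classes. Its cost is that of Theorem 2 plus one RPCA call, hence linear in $n$ in the model above.*

The original theorem assumes $r\le\rho_r d/(\mu\log^2 n)$, which implies our condition when $n\ge3$. For $n\le2$ both statements are vacuous once $c\ge2^{10}$. Theorem 3 therefore contains the original.

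## Conclusions

Exactness of Algorithm 1 follows from two elementary facts. Selection preserves the components of a graph on a basis, and a random set of entries carries only a small share of the norm (3) defined below. The second fact replaces the dual certificate for RPCA. It does not involve the noise values, which is why they may be arbitrary.

## Proof of Theorems

Beyond basic linear algebra and Markov's inequality, we use two standard facts.

- The unit sphere of $\mathbb R^s$ has a $\frac14$-net of at most $9^s$ points (Vershynin 2018, Section 4.2).
- A binomial variable with mean $M$ is at least $\lfloor M\rfloor$ with probability at least $\frac12$ (Kaas and Buhrman 1980).

### Key Lemmas

**Lemma 4.** *Let $\mathcal B\subset\mathcal L$ index a basis of $\mathrm{Range}(\mathbf X_{\mathcal L})$, and let $\mathcal J_l\subset\mathcal B$ be the support of $\mathbf x_l$ in this basis. Join two elements of $\mathcal B$ if they lie in a common $\mathcal J_l$ with $l\in\mathcal L$. Then $\mathcal L$ splits if and only if this graph is disconnected.*

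*Proof.* Suppose $\mathcal B$ has two nonempty sides with no edge between them. Each $\mathcal J_l$ lies on one side, and sorting the indices $l$ by side splits $\mathcal L$.

Conversely, let $\mathcal L',\mathcal L''$ split $\mathcal L$, and take $l\in\mathcal L'$. The part of the expansion of $\mathbf x_l$ over $\mathcal B\cap\mathcal L''$ equals $\mathbf x_l$ minus the part over $\mathcal B\cap\mathcal L'$. It therefore lies in both ranges and vanishes. So $\emptyset\ne\mathcal J_l\subset\mathcal B\cap\mathcal L'$, and likewise for $\mathcal L''$. These two sides of $\mathcal B$ are nonempty and have no edge between them. □

The remaining lemmas concern RPCA.

**Lemma 5.** *Let $g_1,\dots,g_s$ be independent symmetric random variables with finitely many values. For any function $\phi:\mathbb R^s\to\mathbb R$,*
$$\Pr\Big[\exists\,\mathbf h:\ \sum_j g_j|h_j|>\phi(\mathbf h)\Big]\le\Pr\Big[\exists\,\mathbf h:\ \sum_j g_jh_j>\phi(\mathbf h)\Big].$$

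*Proof.* Remove the absolute values one at a time. At step $j$, condition on $|g_j|=a$ and on all the other variables. Move the other terms to the right-hand side, which becomes a fixed function $\psi(\mathbf h)$. By symmetry of $g_j$, the conditional probability is half the number of solvable inequalities in the relevant row:
$$\begin{array}{lll}\text{before:}& a|h_j|>\psi(\mathbf h),\quad& -a|h_j|>\psi(\mathbf h);\\[2pt] \text{after:}& ah_j>\psi(\mathbf h),& -ah_j>\psi(\mathbf h).\end{array}$$
A solution of the upper left inequality solves one of the lower two. A solution of the upper right inequality solves both. So no step decreases the probability. □

From now on let $n\ge3$, and fix
$$K=1536,\qquad \rho_s=\tfrac12e^{-K},\qquad\rho_r=\tfrac1{10},\qquad \eta=e^{-n}+2n^{-10}.$$
Put $\theta=\mu r/d$, so that the rank condition reads $\theta\le1/(10\log n)$. Define complementary orthogonal projections on $\mathbb R^{d\times n}$ by
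$$\mathcal Q\mathbf H=(\mathbf I-\mathbf U\mathbf U^T)\mathbf H(\mathbf I-\mathbf V\mathbf V^T),\qquad\mathcal P\mathbf H=\mathbf H-\mathcal Q\mathbf H,$$
and define the norm
$$N(\mathbf H)=\|\mathbf H\|_1+\sqrt n\,\|\mathcal Q\mathbf H\|_*.\tag{3}$$
Lemmas 6 and 7 assume the hypotheses of Theorem 3 with these constants.

**Lemma 6.** *Let $\mathbf G\in\{0,\pm1\}^{d\times n}$ have independent symmetric entries, each nonzero with probability at most $2\rho_s$. With probability at least $1-\eta$, we have $\langle\mathbf G,\mathbf H\rangle\le\frac14N(\mathbf H)$ for all $\mathbf H$.*

*Proof.* Since
$$\langle\mathbf G,\mathbf H\rangle=\langle\mathcal P\mathbf G,\mathbf H\rangle+\langle\mathbf G,\mathcal Q\mathbf H\rangle\le\|\mathcal P\mathbf G\|_\infty\|\mathbf H\|_1+\|\mathbf G\|_2\|\mathcal Q\mathbf H\|_*,$$
it suffices to have $\|\mathcal P\mathbf G\|_\infty\le\frac14$ and $\|\mathbf G\|_2\le\frac14\sqrt n$. One tail bound gives both.

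Because $e^{-K}\le j!/K^j$ and $(2j)!\ge(j!)^2$, each entry $g$ satisfies
$$\mathbb E e^{tg}\le1+e^{-K}\sum_{j\ge1}\frac{t^{2j}}{(2j)!}\le e^{t^2/K}.$$
For fixed $\mathbf A\ne\mathbf 0$ and $u>0$, apply Markov's inequality to $e^{t\langle\mathbf G,\mathbf A\rangle}$ with $t=Ku/(2\|\mathbf A\|_F^2)$. This gives
$$\Pr[\langle\mathbf G,\mathbf A\rangle>u]\le\exp\Big(-\frac{Ku^2}{4\|\mathbf A\|_F^2}\Big).\tag{4}$$

The $(i,j)$ entry of $\mathcal P\mathbf G$ is $\langle\mathbf G,\mathcal P(\mathbf e_i\mathbf e_j^T)\rangle$, and by (1),
$$\|\mathcal P(\mathbf e_i\mathbf e_j^T)\|_F^2=1-(1-\|\mathbf U^T\mathbf e_i\|^2)(1-\|\mathbf V^T\mathbf e_j\|^2)\le2\theta.$$
So (4) and a union bound yield
$$\Pr\big[\|\mathcal P\mathbf G\|_\infty>\tfrac14\big]\le2nd\,e^{-K/(128\theta)}=2nd\,e^{-12/\theta}\le2n^{-10}.$$

Next, let $\mathbf y,\mathbf z$ range over $\frac14$-nets of the unit spheres of $\mathbb R^d$ and $\mathbb R^n$. Approximating the top singular vectors gives $\|\mathbf G\|_2\le\max\mathbf y^T\mathbf G\mathbf z+\frac12\|\mathbf G\|_2$. Applying (4) with $\mathbf A=\mathbf y\mathbf z^T$ and $u=\sqrt n/8$, we get
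$$\Pr\big[\|\mathbf G\|_2>\tfrac14\sqrt n\big]\le9^{d+n}e^{-Kn/256}\le(81e^{-6})^n\le e^{-n}.\qquad\square$$

**Lemma 7.** *With probability at least $1-4\eta$, we have $\|\mathbf H_\Omega\|_1\le\frac13N(\mathbf H)$ for all $\mathbf H$.*

*Proof.* Call a set of entries *bad* if it violates this inequality for some $\mathbf H$. Let $\Gamma,\Gamma'$ be independent random sets, each containing every entry independently with probability $\rho_s$. The difference of their indicator matrices, $\mathbf G=\mathbf 1_\Gamma-\mathbf 1_{\Gamma'}$, satisfies the hypothesis of Lemma 6.

Condition on a bad $\Gamma$, and fix $\mathbf H$ with $\|\mathbf H_\Gamma\|_1>\frac13N(\mathbf H)$. We have $\mathbb E\|\mathbf H_{\Gamma'}\|_1=\rho_s\|\mathbf H\|_1\le\frac1{24}N(\mathbf H)$. By Markov's inequality, $\|\mathbf H_{\Gamma'}\|_1\le\frac1{12}N(\mathbf H)$ with probability at least $\frac12$. In that case
$$\langle\mathbf G,|\mathbf H|\rangle=\|\mathbf H_\Gamma\|_1-\|\mathbf H_{\Gamma'}\|_1>\tfrac14N(\mathbf H).$$
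Averaging over $\Gamma$ and applying Lemmas 5 and 6,
$$\tfrac12\Pr[\Gamma\text{ bad}]\le\Pr\big[\exists\,\mathbf H:\langle\mathbf G,|\mathbf H|\rangle>\tfrac14N(\mathbf H)\big]\le\Pr\big[\exists\,\mathbf H:\langle\mathbf G,\mathbf H\rangle>\tfrac14N(\mathbf H)\big]\le\eta.$$

Finally, $|\Gamma|\ge m$ with probability at least $\frac12$, since $m\le\rho_snd$. Given this event, a uniformly chosen $m$-subset of $\Gamma$ has the law of $\Omega$. Supersets of bad sets are bad, so $\Pr[\Omega\text{ bad}]\le2\Pr[\Gamma\text{ bad}]\le4\eta$. □

### Proof of Theorem 1

*Proof.* Step 1 always adds a column outside the current span, so $\mathcal I_0$ indexes a basis of $\mathrm{Range}(\mathbf X)$. This proves the range identity and shows that Assumption 1 is preserved.

Now suppose both assumptions hold. The sets $\mathcal B_p=\mathcal I_0\cap\mathcal L_p$ have sizes at most $r_p$, and these sizes sum to $r$. So $\mathcal B_p$ indexes a basis of $\mathcal S_p$, and $\mathcal J_l\subset\mathcal B_p$ for $l\in\mathcal L_p$. For $\mathcal A\subset[n]$, let $\mathcal G(\mathcal A)$ be the graph on $\mathcal I_0$ that joins indices lying in a common $\mathcal J_l$ with $l\in\mathcal A$. By Lemma 4, the components of $\mathcal G([n])$ are $\mathcal B_1,\dots,\mathcal B_k$.

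Throughout Step 3, the parts are the components of $\mathcal G(\mathcal I)$, and every examined $\mathcal J_l$ lies within one part. Hence the parts refine $\mathcal B_1,\dots,\mathcal B_k$, and they equal these sets at the latest when all columns have been examined. The loop therefore ends with exactly these parts. Step 4 only adds edges within them. By Lemma 4 again, no $\mathcal I\cap\mathcal L_p$ splits.

Each index selected in Step 3 reduces the number of parts, so at most $r-k$ are selected there. Step 1 has fewer than $r$ rounds of cost $\mathcal O(nrd)$. Each examined column needs $\mathcal O(r^2d)$ operations for its coordinates and $\mathcal O(r)$ to relabel the parts. The total is $\mathcal O(nr^2d)$. □

### Proof of Theorem 2

*Proof.* Rescaling columns preserves both assumptions. By Theorem 1, the base method returns $\mathcal I_p=\mathcal I\cap\mathcal L_p$ up to relabeling, and every $\mathbf x_l\in\mathcal S_p$ satisfies $\mathbf x_l=\sum_q\mathbf X_{\mathcal I_q}\mathbf b_{(q)}$. Independence forces $\mathbf X_{\mathcal I_q}\mathbf b_{(q)}=\mathbf 0$ for $q\ne p$. Since $\mathbf b$ has minimum norm, these blocks $\mathbf b_{(q)}$ vanish. Thus $\mathbf b_{(p)}$ is the only nonzero block, and $\mathbf x_l$ is classified correctly.

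A ridge penalty multiplies the coordinates of $\mathbf b$ along the right singular vectors of $\mathbf X_{\mathcal I}$ by $\sigma_i^2/(\sigma_i^2+\epsilon)\in(\frac12,1)$, where the $\sigma_i$ are the nonzero singular values. So $\|\mathbf b^\epsilon-\mathbf b\|<\frac12\|\mathbf b\|$, and block $p$ is still the largest.

Normalization costs $\mathcal O(nd)$, selection costs $\mathcal O(nr^2d)$, and each regression costs $\mathcal O(r^2d)$. □

### Proof of Theorem 3

*Proof.* Assume the conclusion of Lemma 7, which fails with probability at most $4\eta\le cn^{-10}$ for an absolute constant $c$. Let $\mathbf S$ be supported in $\Omega$, and let $\mathbf H\ne\mathbf 0$. The triangle inequality on $\Omega$ gives
$$\|\mathbf S-\mathbf H\|_1\ge\|\mathbf S\|_1+\|\mathbf H\|_1-2\|\mathbf H_\Omega\|_1.\tag{5}$$

Let $\mathbf U'\boldsymbol\Sigma'\mathbf V'^T$ be the compact SVD of $\mathcal Q\mathbf H$. Since $\mathbf U^T\mathbf U'=\mathbf 0$ and $\mathbf V^T\mathbf V'=\mathbf 0$, the matrix $\mathbf U\mathbf V^T+\mathbf U'\mathbf V'^T$ has spectral norm one. Pairing it with $\mathbf X_0+\mathbf H$ gives
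$$\|\mathbf X_0+\mathbf H\|_*\ge\|\mathbf X_0\|_*+\|\mathcal Q\mathbf H\|_*+\langle\mathbf U\mathbf V^T,\mathbf H\rangle.\tag{6}$$

By (1), $\sqrt n\,|\langle\mathbf U\mathbf V^T,\mathbf H\rangle|\le\sqrt\theta\,\|\mathbf H\|_1$. Adding (5) to $\sqrt n$ times (6), and using $\theta<\frac19$, we obtain
$$F(\mathbf X_0+\mathbf H)-F(\mathbf X_0)\ge N(\mathbf H)-2\|\mathbf H_\Omega\|_1-\sqrt\theta\,\|\mathbf H\|_1\ge\big(\tfrac13-\sqrt\theta\big)N(\mathbf H)>0.$$
So Step 1 of Algorithm 1 returns $\mathbf X_0$, and Theorem 2 completes the proof. □

**Remark on the constants.** The original theorem leaves its constants unspecified. Our $\rho_s$ is tiny only because Lemma 6 uses a crude net bound. Corollary 3.12 of Bandeira and van Handel (2016), applied to the symmetric dilation of $\mathbf G$, gives
$$\Pr\big[\|\mathbf G\|_2\ge3\sqrt{2\rho_sn}+t\big]\le2n\,e^{-t^2/C}\qquad(t\ge0)$$
for an absolute constant $C$. Hoeffding's inequality gives (4) with $K=2$ for every $\rho_s$. If these two bounds are used for $\|\mathbf G\|_2$ and $\|\mathcal P\mathbf G\|_\infty$ respectively, the same proof yields Theorem 3 with $\rho_s=1/300$ and $\rho_r=1/768$.
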